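\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ru}{R_C^{\mathrm u}}

\title{The Gap Between Decentralized and Centralized Coded Caching with Arbitrary Cache Sizes and File-Wise Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized coded caching fills the caches without coordination, at the price of a higher worst-case delivery rate. For equal cache sizes, Yan, Tang and Chen showed that the decentralized scheme of Maddah-Ali and Niesen loses at most a factor $1.5$ against its centralized counterpart. We extend this factor to arbitrary cache sizes and to every centralized scheme with file-wise placement, i.e., a placement that encodes each file separately. The encoding may be nonlinear and the delivery is unrestricted. If $R_C$ is the best rate of such a scheme, then independent random placement with a suitable delivery achieves a rate $R_D$ satisfying $R_C\le R_D\le\min\{\frac32R_C,\frac43R_C+\frac16\}$, and the factor $\frac32$ is attained. For $K\ge2$ equal caches and $N\ge K$ files, the largest gap is exactly $\frac32(1-(1-2/K)^K)$. For equal caches and uncoded centralized placement, the gap is at most $1+\min\{N,K\}/(2K)$, and it tends to $1$ uniformly in the cache size if and only if $N/K\to0$. Placements that code across files are not covered.
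\end{abstract}

\section{Introduction}\label{sec_intro}

Caching moves part of the traffic of a content network away from its busy hours. In the \emph{placement phase}, each of $K$ users stores some information about a library of $N$ files, before any request is known. In the \emph{delivery phase}, the server learns the requests and broadcasts one signal, from which every user must recover its file. Maddah-Ali and Niesen \cite{mn1} showed that a coded signal can serve many different requests at once. This technique is called \emph{coded caching}.

The scheme in \cite{mn1} is \emph{centralized}: the server designs all the caches jointly. In the \emph{decentralized} scheme of \cite{mn2}, each user stores random bits independently of the others, so the set of users need not be known in advance. The ratio of the two rates measures the price of this flexibility. For equal cache sizes, it was bounded by $12$ in \cite{mn2}. Yan, Tang and Chen \cite{ytc} proved that it lies between $1$ and $1.5$, and that it tends to $1$ as $K$ grows with the other parameters fixed.

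The equal-cache problem has since become better understood. The scheme in \cite{mn1} is optimal under uncoded placement when $N\ge K$ \cite{wtp}. Yu, Maddah-Ali and Avestimehr \cite{yma1} found the optimal centralized and decentralized rates under uncoded placement for all $N$ and $K$. They also showed that both are within a factor $2.00884$ of the optimum over arbitrary placements \cite{yma2}.

Much less is known when the cache sizes differ. Wang, Li, Tian and Liu \cite{wltl} computed the rate of random placement for $N\ge K$ and showed that it is within a factor $12$ of the unrestricted optimum. Amiri, Yang and G\"und\"uz \cite{ayg} improved the delivery for $N<K$. On the centralized side, Ibrahim, Zewail and Yener \cite{izy} determined the optimum under uncoded placement for three users, and for small or large total memory. They gave linear programming bounds in general. The method of \cite{ytc}, which compares two explicit rate formulas, therefore does not apply to unequal caches.

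In this paper, we prove that the factor $1.5$ holds for arbitrary cache sizes. It holds against every centralized scheme that encodes each file separately in the placement phase. The main tool is a converse for such schemes in which every user carries an adjustable weight. The same converse shows that the factor drops to $4/3$ if one sixth of a file is added to the rate. For equal caches, we find the exact gap for each $K\le N$. We also give a rate of convergence for the gap to the best uncoded placement.

The paper is organized as follows. Section \ref{sec_model} describes the model and the schemes. Section \ref{sec_results} states the results, and Section \ref{sec_proof} proves them from three lemmas. Section \ref{sec_conclusion} concludes. The lemmas are proved in the Appendix.

\section{Network Model and Coded Caching Schemes}\label{sec_model}

\subsection{Network Model}

A server holds $N$ independent files $W_1,\dots,W_N$, each uniform on $F$ bits. It is connected to the users $\mathcal K=\{1,\dots,K\}$ by an error-free shared link. User $k$ has a cache of $M_kF$ bits, where $0<M_1\le\dots\le M_K\le N$. We write
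\begin{equation*}
q_k=M_k/N,\qquad p_k=1-q_k,\qquad J=\min\{N,K\}.
\end{equation*}
The system has two phases.
\begin{enumerate}
\item In the placement phase, user $k$ stores a function $Z_k$ of the library, of at most $M_kF$ bits.
\item In the delivery phase, user $k$ requests $W_{d_k}$. The server sends a signal $X$ of at most $RF$ bits, which may be any function of the library and the requests. User $k$ decodes from $X$ and $Z_k$.
\end{enumerate}
A rate $R$ is achievable if, as $F\to\infty$, the error probability can be made to vanish for every request vector.

A placement is \emph{file-wise} if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,n}$ is an arbitrary function of $W_n$ alone. The parts $Z_{k,n}$ may have different sizes. A placement is \emph{uncoded} if each $Z_{k,n}$ is a subset of the bits of $W_n$. Let $R_C$ and $\Ru$ be the infima of the rates achievable with file-wise and with uncoded placement, respectively. In both cases the caches may be designed jointly. Clearly $R_C\le\Ru$.

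\subsection{Centralized and Decentralized Schemes}

For equal caches, $\Ru$ is known.

\begin{theorem}[Uncoded placement \cite{yma1}]\label{thm_yma}
Let $M_k=M$ for all $k$, and let $t=KM/N$. If $t\in\{0,1,\dots,K\}$, then
\begin{equation}\label{eq_yma}
\Ru=\frac{\binom K{t+1}-\binom{K-J}{t+1}}{\binom Kt}.
\end{equation}
Between consecutive integer values of $t$, $\Ru$ is an affine function of $M$.
\end{theorem}

Our decentralized scheme is Algorithm \ref{alg}. Its placement is that of \cite{mn2,wltl}: each user stores a uniformly random subset of each file, using only its own cache size. As usual, the random choices are known to all parties at delivery. Lemma \ref{lem_ach} below shows that the scheme achieves
\begin{equation}\label{eq_RD}
R_D\triangleq\sum_{k=1}^{J}p_1p_2\cdots p_k .
\end{equation}
This rate was obtained in \cite{wltl} for $N\ge K$, and in \cite{yma1} for equal caches. To cover the remaining case, we split the subfiles into layers and apply the leader-based delivery of \cite{yma1} in each layer.

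\begin{algorithm}[htb]
\caption{Decentralized Coded Caching with Arbitrary Cache Sizes}\label{alg}
\begin{algorithmic}[1]
\Procedure{Placement}{}
\State Independently for each file, each user $k$ orders the bits uniformly at random and stores the first $\lfloor q_kF\rfloor$.
\EndProcedure
\Procedure{Delivery}{}
\State Ignore the users with $q_k=1$. For each file requested by the other users, choose as \emph{leader} a requester with the smallest cache.
\State Label these files $1,\dots,m$ so that the cache fractions of their leaders satisfy $\bar q_1\le\dots\le\bar q_m$. Let $\mathcal L_\ell$ be the set of leaders of files $1,\dots,\ell$.
\State Put $\rho_i=(1-\bar q_i)/\bar q_i$ for $i\le m$, and $\rho_{m+1}=0$.
\State A user requesting file $i$ uses only its first $\lfloor\bar q_iF\rfloor$ stored bits of each file. Let $W_{i,\mathcal T}$ be the bits of $W_i$ used by exactly the users in $\mathcal T$.
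\State Split $W_{i,\mathcal T}$ into pieces $W^\ell_{i,\mathcal T}$, $\ell=i,\dots,m$, of relative lengths $(\rho_\ell-\rho_{\ell+1})/\rho_i$.
\State For each $\ell\le m$ and each set of users $\mathcal S$ that meets $\mathcal L_\ell$, send
$X^\ell_{\mathcal S}=\bigoplus_{k\in\mathcal S:\,d_k\le\ell}W^\ell_{d_k,\mathcal S\setminus\{k\}}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The result that we improve is the following.

\begin{theorem}[Equal caches \cite{ytc}]\label{thm_ytc}
Let $K\ge2$ and $M_k=M<N$ for all $k$. The ratio of the rate of the decentralized scheme in \cite{mn2} to the rate of the centralized scheme in \cite{mn1} lies in $[1,1.5]$. It tends to $1$ as $K\to\infty$ with $N$ and $M$ fixed.
\end{theorem}

For $N\ge K$, the two rates in Theorem \ref{thm_ytc} are exactly $R_D$ and $\Ru$. For $N<K$, both can be improved \cite{yma1}, and our results concern the improved rates $R_D$ and $\Ru$.

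\section{Main Results}\label{sec_results}

\begin{theorem}[Arbitrary cache sizes]\label{thm_main}
For all $N$, $K$ and $0<M_1\le\dots\le M_K\le N$, the decentralized rate $R_D$ and the optimal centralized rate $R_C$ under file-wise placement satisfy
\begin{equation}\label{eq_main}
R_C\le\Ru\le R_D\le\min\left\{\frac32R_C,\ \frac43R_C+\frac16\right\}.
\end{equation}
For every $N,K\ge2$, there are cache sizes for which $R_D=\frac32R_C>0$.
\end{theorem}

For equal caches we can say more. Define
\begin{equation*}
\gamma_K=\frac32\left(1-\left(1-\frac2K\right)^K\right),\qquad K\ge2 .
\end{equation*}

\begin{theorem}[Equal cache sizes]\label{thm_equal}
Let $K\ge2$ and $M_k=M\in(0,N)$ for all $k$.
\begin{enumerate}
\item For every $N$,
\begin{equation}\label{eq_equal}
\frac{R_D}{\Ru}\le\min\left\{\gamma_K,\ 1+\frac{J}{2K}\right\}.
\end{equation}
\item If $N\ge K$, then $R_C=\Ru$ and $\max_M R_D/R_C=\gamma_K$. If $2\le N<K$, then $R_D/R_C\le\gamma_N$.
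\item Let $K\to\infty$, with $N$ depending on $K$ in any way. Then $\sup_M R_D/\Ru\to1$ if and only if $N/K\to0$.
\end{enumerate}
\end{theorem}

Firstly, Theorem \ref{thm_main} removes two restrictions from the bound $1.5$ without increasing it. The cache sizes are arbitrary. The benchmark is no longer one particular scheme, but the best of all schemes with file-wise placement. This class contains every uncoded placement and every placement that applies an erasure code, or any nonlinear code, to each file.

Secondly, the term $\frac43R_C+\frac16$ shows that the ratio $1.5$ can occur only when $R_C\le1$. When the rate is large, the ratio is at most about $4/3$, however uneven the caches are.

Thirdly, for equal caches the constant $1.5$ is replaced by the decreasing sequence
\begin{equation*}
\gamma_2=\frac32,\qquad\gamma_3=\frac{13}9,\qquad\gamma_4=\frac{45}{32},\qquad\dots,\qquad\lim_{K\to\infty}\gamma_K=\frac32(1-e^{-2})\approx1.297 .
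\end{equation*}
The bounds are attained as follows.
\begin{itemize}
\item $R_D=\frac32R_C$ when $N\ge2$, $M_1=M_2=N/2$, and all other caches hold the whole library.
\item $R_D=\gamma_KR_C$ when $N\ge K\ge3$ and $M=2N/K$.
\item $R_D=(1+\frac J{2K})\Ru$ when $N=2$ and $M=2(K-1)/K$.
\end{itemize}

Finally, the second term in \eqref{eq_equal} turns the limit in Theorem \ref{thm_ytc} into an explicit estimate that is uniform in $M$. Part 3 shows that this convergence needs many users per file. Many users alone are not enough.

\section{Proofs of Theorems \ref{thm_main} and \ref{thm_equal}}\label{sec_proof}

\subsection{Preliminaries}

Only the $J$ smallest caches enter \eqref{eq_RD}. In this section and in the proof of Lemma \ref{lem_conv}, we therefore adopt the convention $q_k=1$ and $p_k=0$ for all $k>J$. The sequence $(q_k)$ remains nondecreasing. Define
\begin{equation*}
E_k=1+p_k+p_kp_{k+1}+\cdots .
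\end{equation*}
Since $p_j\le p_k$ for $j\ge k$, we have
\begin{equation}\label{eq_E}
R_D=E_1-1,\qquad E_k=1+p_kE_{k+1},\qquad 1\le E_k\le 1/q_k .
\end{equation}

We use three lemmas, whose proofs are in the Appendix.

\begin{lemma}\label{lem_ach}
Algorithm \ref{alg} achieves the rate $R_D$.
\end{lemma}

\begin{lemma}\label{lem_conv}
Let $w_1,\dots,w_J\ge0$ be real numbers, and put $S_k=\sum_{j\le k}w_jq_j$, with $S_0=0$. For every real $x\ge S_J$,
\begin{equation}\label{eq_real}
x^2(R_C+1)\ge\sum_{k=1}^Jw_k\,(2x-2S_{k-1}-w_k)+(x-S_J)^2 .
\end{equation}
Moreover, put $Q_k=q_1+\dots+q_k$. For all integers $h,s\ge1$ and $w\in\{1,2\}$,
\begin{equation}\label{eq_int}
\binom{h+1}2(R_C+1)\ge wh-\binom w2+\sum_{k=1}^s\bigl(h-Q_k-(w-1)q_1\bigr).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem_gamma}
For integers $K\ge2$ and $1\le t\le K$,
\begin{equation*}
g_t\triangleq\frac{t+1}t\left(1-\left(1-\frac tK\right)^K\right)\le g_2=\gamma_K .
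\end{equation*}
\end{lemma}

Lemma \ref{lem_conv} is the key step. Its proof conditions on the requested files one at a time, as do the converses in \cite{wtp,yma1,yma2,wbw}. The difference is that we do not accumulate the caches in the conditioning. We account for them through an auxiliary variable for each file, as in the Gray--Wyner problem \cite{gw}; a connection between that problem and caching appears in \cite{wlg}. For three users and uncoded placement, the cases $h=w=1$ and $(h,w,s)=(2,1,3)$ of \eqref{eq_int} appear in \cite[Theorem 4]{izy}. For equal caches, $w=1$ and $s=K$, the lines \eqref{eq_int} are proved in \cite[Theorem 4]{yma2} for arbitrary placement, under a condition on the parameters.

\subsection{Proof of the Lower Bound in Theorem \ref{thm_main}}

Every realization of the placement in Algorithm \ref{alg} is an uncoded placement. By Lemma \ref{lem_ach}, and because there are finitely many request vectors, some realization achieves $R_D$. Hence $R_C\le\Ru\le R_D$.

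\subsection{Proof of the Upper Bound $\frac43R_C+\frac16$}\label{sec_43}

Let $\theta_1,\dots,\theta_J\in[0,1]$, to be chosen below. Put $x_0=1$ and
\begin{equation*}
w_k=(1-\theta_k)x_{k-1},\qquad x_k=x_{k-1}-w_kq_k=(p_k+q_k\theta_k)x_{k-1}.
\end{equation*}
Then $x_k=1-S_k\ge0$. With $x=1$, inequality \eqref{eq_real} becomes
\begin{equation*}
R_C\ge\sum_{k=1}^J(1-\theta_k^2)x_{k-1}^2+x_J^2-1=\sum_{k=1}^J\bigl(x_k^2-\theta_k^2x_{k-1}^2\bigr)=H_1,
\end{equation*}
where
\begin{equation*}
H_{J+1}=0,\qquad H_k=(p_k+q_k\theta_k)^2(1+H_{k+1})-\theta_k^2 .
\end{equation*}
We choose $\theta_J,\dots,\theta_1$ in this order so that
\begin{equation}\label{eq_inv}
H_k\ge\frac34(E_k-1)-\frac18 .
\end{equation}

Inequality \eqref{eq_inv} holds for $k=J+1$, since $E_{J+1}=1$. Assume that it holds for $k+1$. Write $p=p_k$ and $q=q_k$, and put
\begin{equation*}
\lambda=\frac34E_{k+1}+\frac18,\qquad y=\lambda q,\qquad\theta_k=\frac{py}{1-qy}.
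\end{equation*}
The hypothesis says that $1+H_{k+1}\ge\lambda$. By \eqref{eq_E}, $0<y<qE_{k+1}\le q_k/q_{k+1}\le1$. Since $1-qy=(1-y)+py$, we have $\theta_k\in[0,1]$. Using $p+q\theta_k=p/(1-qy)$ and $y^2=\lambda qy$, we get
\begin{equation*}
H_k\ge\frac{\lambda p^2-p^2y^2}{(1-qy)^2}=\frac{\lambda p^2}{1-qy}=\lambda p-\frac{py(1-y)}{(1-y)+py}.
\end{equation*}
By the inequality of arithmetic and geometric means,
\begin{equation*}
\frac{py(1-y)}{(1-y)+py}\le\frac12\sqrt{py(1-y)}\le\frac{\sqrt p}4\le\frac{1+p}8 .
\end{equation*}
Therefore $H_k\ge\frac34pE_{k+1}-\frac18$, which is \eqref{eq_inv}. Taking $k=1$ gives
\begin{equation}\label{eq_34}
R_C\ge\frac34R_D-\frac18,
\end{equation}
which is equivalent to $R_D\le\frac43R_C+\frac16$.

\subsection{Proof of the Upper Bound $\frac32R_C$}

If $R_D\ge\frac32$, then \eqref{eq_34} gives $R_C\ge\frac23R_D$. So assume $R_D<\frac32$. Put
\begin{equation*}
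p=p_1,\qquad r=p_2,\qquad c=1/E_3 .
\end{equation*}
By \eqref{eq_E},
\begin{equation}\label{eq_prc}
R_D=p+\frac{pr}c,\qquad c\ge q_3\ge1-r .
\end{equation}
Inequality \eqref{eq_int} gives the following five bounds, with the values of $(h,w,s)$ shown on the right:
\begin{align}
R_C&\ge p, &&(1,1,1),\label{b1}\\
R_C&\ge 2p+r-1, &&(1,1,2),\label{b2}\\
3R_C&\ge 3p+2r-q_3, &&(2,1,3),\label{b3}\\
3R_C&\ge 4p+3r-2q_3-q_4, &&(2,1,4),\label{b4}\\
6R_C&\ge 8p+3r-2q_3-q_4, &&(3,2,4).\label{b5}
\end{align}
The following four cases cover all possibilities.

\subsubsection*{Case $r\le c/2$}
By \eqref{eq_prc} and \eqref{b1}, $R_D\le\frac32p\le\frac32R_C$.

\subsubsection*{Case $r>c/2$ and $p\le c$}
By \eqref{b3} and $q_3\le c$,
\begin{equation*}
3R_C-2R_D\ge p+2r-c-\frac{2pr}c=(2r-c)\left(1-\frac pc\right)\ge0 .
\end{equation*}

\subsubsection*{Case $r>c/2$ and $p>c>2/3$}
Here $r>1/3$ and $2pr/c\le3pr$. By \eqref{b2},
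\begin{equation*}
3R_C-2R_D\ge4p+3r-3-3pr=(3p-2)+(1-p)(3r-1)\ge0 .
\end{equation*}

\subsubsection*{Case $p>c$ and $c\le2/3$}
By \eqref{eq_E}, $1/c-1=p_3E_4\le p_3/q_4$. Since $c/(1-c)\le2$ and $q_3\le c$, it follows that
\begin{equation*}
q_4\le\frac{c(1-q_3)}{1-c}=c+\frac c{1-c}(c-q_3)\le c+2(c-q_3).
\end{equation*}
Thus $2q_3+q_4\le3c$. By \eqref{eq_prc}, we also have
\begin{equation*}
1<\frac pc\le\frac pc\,(c+r)=R_D<\frac32 .
\end{equation*}
\begin{itemize}
\item If $r\ge c$, then \eqref{b4} gives
\begin{equation*}
3R_C-2R_D\ge2p+3r-3c-\frac{2pr}c=(r-c)\left(3-\frac{2p}c\right)\ge0 .
\end{equation*}
\item If $r<c$, then \eqref{b5} gives
\begin{equation*}
6R_C-4R_D\ge4p+3r-3c-\frac{4pr}c=(c-r)\left(\frac{4p}c-3\right)\ge0 .
\end{equation*}
\end{itemize}

This proves $R_D\le\frac32R_C$ in all cases.

For tightness, let $N,K\ge2$, $M_1=M_2=N/2$, and $M_k=N$ for $k\ge3$. Then $R_D=3/4$. Only two users need to be served, so \eqref{eq_yma} with two users and $t=1$ gives $R_C\le1/2$. By \eqref{b1}, $R_C=1/2$. This completes the proof of Theorem \ref{thm_main}.

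\subsection{Proof of the Bounds in Theorem \ref{thm_equal}}

Let $p=1-M/N$ and $t=KM/N$. The rate $R_D=\sum_{j=1}^Jp^j$ is convex in $M$, while $\Ru$ is affine between consecutive integer values of $t$. So an inequality $R_D\le\gamma\Ru$ with $\gamma\ge1$ holds for all $M$ once it holds at integer $t$. The two rates agree at $t=0$ and at $t=K$. We may therefore assume that $t\in\{1,\dots,K-1\}$.

\subsubsection*{The bound $\gamma_K$}
Put
\begin{equation*}
a_j=\frac{\binom{K-j}t}{\binom Kt}=\prod_{i=0}^{j-1}\left(1-\frac t{K-i}\right)^+,\qquad 1\le j\le K,
\end{equation*}
where $z^+=\max\{z,0\}$. By \eqref{eq_yma}, $\Ru=\sum_{j=1}^Ja_j$. Each factor of $a_j$ is at most $p$, so $a_j/p^j$ is at most $1$ and nonincreasing in $j$. Hence the weighted average $\sum_{j\le m}a_j/\sum_{j\le m}p^j$ is nonincreasing in $m$. Together with Lemma \ref{lem_gamma}, this gives
\begin{equation}\label{eq_gt}
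\frac{R_D}{\Ru}\le\frac{\sum_{j=1}^Kp^j}{\sum_{j=1}^Ka_j}=g_t\le\gamma_K .
\end{equation}
The first inequality is an equality when $N\ge K$.

\subsubsection*{The bound $1+J/(2K)$}
Put $\beta=J/(2K)$ and $b=\binom{K-J}{t+1}/\binom K{t+1}$. Then
\begin{equation}\label{eq_ratio}
\frac{R_D}{\Ru}=\frac{(1+1/t)(1-p^J)}{1-b}.
\end{equation}
Since $p^i+p^{J-1-i}\le1+p^{J-1}$ for $0\le i<J$, we have
\begin{equation*}
\frac{1-p^J}t=\frac1K\sum_{i=0}^{J-1}p^i\le\beta(1+p^{J-1}).
\end{equation*}
So the numerator in \eqref{eq_ratio} is at most $1+\beta-p^{J-1}(p-\beta)$. The ratio is therefore at most $1+\beta$ whenever
\begin{equation}\label{eq_suff}
(1+\beta)b\le p^{J-1}(p-\beta).
\end{equation}
\begin{itemize}
\item If $J\le K-t$, then $b=a_J\frac{K-t-J}{K-t}\le p^{J-1}(p-2\beta)$. Since $(1+\beta)(p-2\beta)\le p-\beta$, \eqref{eq_suff} holds.
\item If $K-t<J\le2(K-t)$, then $b=0$ and $p\ge\beta$, so \eqref{eq_suff} holds.
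\item If $J>2(K-t)$, then $b=0$, and the ratio is at most $1+1/t$. It suffices to show $tJ\ge2K$. Here $J\ge3$. If $J\ge4$, we use $t>K-J/2\ge K/2$. If $J=3$, then $t=K-1$ and $K\ge3$, so $tJ=3K-3\ge2K$.
\end{itemize}
This proves part 1. For $N=2$ and $t=K-1$, we have $\Ru=1/K$ and $R_D=1/K+1/K^2$, so the bound $1+\beta$ is attained.

\subsubsection*{File-wise placement}
Put $u=JM/N$. Inequality \eqref{eq_int} with $w=1$ and $s=J$ reads
\begin{equation*}
R_C\ge\frac{(J+1)(2h-u)}{h(h+1)}-1 .
\end{equation*}
The right side is affine in $u$, and it equals $(J-u)/(u+1)$ at $u=h-1$ and at $u=h$. By Theorem \ref{thm_yma}, $R_C$ is therefore at least the optimal uncoded rate of the system with the same $N$ and $M$ but only $J$ users. That system has the same $R_D$. If $J\ge2$, part 1 applied to it gives $R_D\le\gamma_JR_C$.

If $N\ge K$, then $J=K$, so $R_C=\Ru$. In this case \eqref{eq_gt} holds with equality at $t=2$ for $K\ge3$, and at $t=1$ for $K=2$. This proves part 2.

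\subsection{Proof of the Limit in Theorem \ref{thm_equal}}

If $N/K\to0$, then the claim follows from \eqref{eq_equal} and $R_D\ge\Ru$. Otherwise, $J/K\to\alpha\in(0,1]$ along a subsequence. Take $t=1$ in \eqref{eq_ratio}. Along this subsequence,
\begin{equation*}
\frac{R_D}{\Ru}\to\frac{2(1-e^{-\alpha})}{1-(1-\alpha)^2}=\frac{1-e^{-\alpha}}{\alpha-\alpha^2/2}>1 .
\end{equation*}
This proves part 3.

\section{Conclusions}\label{sec_conclusion}

We compared decentralized coded caching with the best centralized scheme under file-wise placement. For arbitrary cache sizes, the ratio of the worst-case rates is between $1$ and $1.5$, and the upper bound is attained. The decentralized rate is also at most $\frac43R_C+\frac16$. For equal caches and $N\ge K\ge2$, the largest ratio is exactly $\gamma_K$.

Two questions remain open. The first is the smallest factor that can replace $4/3$ when an additive constant is allowed. Our results place it between $\frac32(1-e^{-2})$ and $\frac43$. The second is whether the factor $1.5$ also holds against placements that code across files. Our converse uses the file-wise structure and does not apply to them.

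\appendix

\subsection{Proof of Lemma \ref{lem_ach}}

Fix the requests and use the notation of Algorithm \ref{alg}, omitting the ignored users. For a set $\mathcal T$ of users, put
\begin{equation*}
\mu(\mathcal T)=\prod_{k\in\mathcal T}\bar q_{d_k}\prod_{k\notin\mathcal T}(1-\bar q_{d_k}).
\end{equation*}
By the law of large numbers, with probability tending to $1$, every $W_{i,\mathcal T}$ has length $\mu(\mathcal T)F+o(F)$. We pad with zeros where needed and suppress the $o(F)$ terms. For $k\in\mathcal S$, we have $\mu(\mathcal S\setminus\{k\})=\mu(\mathcal S)\rho_{d_k}$. Hence all summands of $X^\ell_{\mathcal S}$ have the same length $\mu(\mathcal S)(\rho_\ell-\rho_{\ell+1})F$.

\subsubsection*{Decoding}
We first show that every $X^\ell_{\mathcal S}$, sent or not, is known to all users. The argument is the cancellation in \cite[Lemma 1]{yma1}. Suppose that $\mathcal S\cap\mathcal L_\ell=\emptyset$, and put $\mathcal B=\mathcal S\cup\mathcal L_\ell$. Let $\mathcal V$ range over the $\ell$-element subsets of $\mathcal B$ that contain one requester of each of the files $1,\dots,\ell$. All the sets $\mathcal B\setminus\mathcal V$ have the same value of $\mu$, so the signals $X^\ell_{\mathcal B\setminus\mathcal V}$ have the same length. We claim that
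\begin{equation*}
\bigoplus_{\mathcal V}X^\ell_{\mathcal B\setminus\mathcal V}=0 .
\end{equation*}
The summands of this expression are the pieces $W^\ell_{d_k,\mathcal B\setminus(\mathcal V\cup\{k\})}$, indexed by the pairs $(\mathcal V,k)$ with $k\in\mathcal B\setminus\mathcal V$ and $d_k\le\ell$. Exchanging $k$ with the member of $\mathcal V$ that requests $d_k$ gives a different pair with the same piece. So the summands cancel in pairs.

The choice $\mathcal V=\mathcal L_\ell$ gives $X^\ell_{\mathcal S}$. For every other choice, $\mathcal B\setminus\mathcal V$ meets $\mathcal L_\ell$, and the signal was sent. Thus $X^\ell_{\mathcal S}$ can be computed.

Now user $k$ lacks only pieces $W^\ell_{d_k,\mathcal T}$ with $k\notin\mathcal T$ and $\ell\ge d_k$. It recovers each of them from $X^\ell_{\mathcal T\cup\{k\}}$, whose other summands are in its cache.

\subsubsection*{Rate}
The sets that meet $\mathcal L_\ell$ have total $\mu$-measure $1-\prod_{j\le\ell}(1-\bar q_j)$. Summation by parts shows that the rate is
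\begin{equation*}
\sum_{\ell=1}^m(\rho_\ell-\rho_{\ell+1})\Bigl(1-\prod_{j\le\ell}(1-\bar q_j)\Bigr)
=\sum_{\ell=1}^m\rho_\ell\bar q_\ell\prod_{j<\ell}(1-\bar q_j)
=\sum_{\ell=1}^m\prod_{j\le\ell}(1-\bar q_j).
\end{equation*}
The leaders are distinct users, so $\bar q_j\ge q_j$ for $j\le m$. Since $m\le J$, the rate is at most $R_D$.

\subsection{Proof of Lemma \ref{lem_conv}}

Fix a scheme with file-wise placement, rate $R$ and file size $F$. By Fano's inequality, $H(W_{d_k}\mid X,Z_k)\le\epsilon F$ for all users and request vectors, where $\epsilon\to0$ as $F\to\infty$. Fix $1\le s\le J$ and weights $w_1,\dots,w_s\ge0$, and put $S_k=\sum_{j\le k}w_jq_j$.

\subsubsection*{Auxiliary functions}
For a file $n$, an integer $0\le k\le s$ and a real number $\tau$, define
\begin{equation*}
\psi_{n,k}(\tau)=\frac1F\inf_Y\Bigl\{\tau I(W_n;Y)+\sum_{j=1}^kw_jH(Z_{j,n}\mid Y)\Bigr\},
\qquad\psi_k(\tau)=\frac1N\sum_{n=1}^N\psi_{n,k}(\tau).
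\end{equation*}
The infimum is over all finite-valued random variables $Y$ jointly distributed with $W_n$. These functions are finite and concave in $\tau$, hence continuous.

Taking $Y=W_n$ gives $\psi_k(\tau)\le\tau$. For $\tau\le0$ this is an equality, because $I(W_n;Y)\le F$. The parts $Z_{j,1},\dots,Z_{j,N}$ are independent, so $\sum_nH(Z_{j,n})=H(Z_j)\le M_jF$. Taking $Y$ constant therefore gives $\psi_k(\tau)\le S_k$. In summary,
\begin{equation}\label{eq_psi}
\psi_k(\tau)\le\min\{\tau,S_k\}\ \text{ for all }\tau,\qquad
\psi_k(\tau)=\tau\ \text{ for }\tau\le0,\qquad
\psi_0(\tau)=0\ \text{ for }\tau\ge0 .
\end{equation}

\subsubsection*{One request vector}
Suppose that users $1,\dots,s$ request distinct files. Relabel the files so that user $k\le s$ requests $W_k$, and let $W_0$ denote the collection of the remaining files. For $i\le s$, generate $Y_i$ from $W_i$ through an arbitrary channel with finite output, independently for different $i$. Put
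\begin{equation*}
U_i=(X,Y_1,\dots,Y_s,W_0,W_1,\dots,W_{i-1}).
\end{equation*}
By the chain rule and the independence of the files,
\begin{equation}\label{eq_chain}
\sum_{i=1}^sI(W_i;U_i)=I(W_1,\dots,W_s;X,Y_1,\dots,Y_s\mid W_0)\le RF+\sum_{i=1}^sI(W_i;Y_i).
\end{equation}

Fix $k\le s$. Because the placement is file-wise, $U_k$ and $Z_{k,k},\dots,Z_{k,s}$ together determine $(X,Z_k)$. Hence
\begin{align}
\sum_{i=k}^sH(Z_{k,i}\mid Y_i)
&\ge H(Z_{k,k},\dots,Z_{k,s}\mid U_k)\notag\\
&\ge H(W_k,Z_{k,k+1},\dots,Z_{k,s}\mid U_k)-\epsilon F\notag\\
&\ge H(W_k\mid U_k)+\sum_{i=k+1}^sH(Z_{k,i}\mid U_i)-\epsilon F.\label{eq_user}
\end{align}
The last step uses the chain rule and the fact that, for $i>k$, $U_i$ determines $U_k$, $W_k$ and $Z_{k,k+1},\dots,Z_{k,i-1}$.

Multiply \eqref{eq_chain} by $\tau\ge0$ and \eqref{eq_user} by $w_k$, and add these inequalities for all $k\le s$. Substitute $H(W_i\mid U_i)=F-I(W_i;U_i)$ and group the terms by file. With $\epsilon'=\epsilon\sum_kw_k$, we obtain
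\begin{align*}
\tau RF+\sum_{i=1}^s\Bigl[\tau I(W_i;Y_i)+\sum_{k\le i}w_kH(Z_{k,i}\mid Y_i)\Bigr]
&\ge\sum_{i=1}^s\Bigl[w_iF+(\tau-w_i)I(W_i;U_i)+\sum_{k<i}w_kH(Z_{k,i}\mid U_i)\Bigr]-\epsilon'F\\
&\ge F\sum_{i=1}^s\bigl[w_i+\psi_{i,i-1}(\tau-w_i)\bigr]-\epsilon'F .
\end{align*}
The second step holds because $U_i$ is admissible in the definition of $\psi_{i,i-1}$. The last line does not depend on the channels, so we may take the infimum over $Y_1,\dots,Y_s$ on the left. In the original labels, the result is
\begin{equation}\label{eq_one}
\tau R+\epsilon'\ge\sum_{k=1}^s\bigl[w_k+\psi_{d_k,k-1}(\tau-w_k)-\psi_{d_k,k}(\tau)\bigr],\qquad\tau\ge0 .
\end{equation}

\subsubsection*{Averaging}
Average \eqref{eq_one} over the $N$ cyclic request vectors $d_k\equiv k+i\pmod N$, $0\le i<N$. In each of them the first $s$ requests are distinct, and every user requests every file exactly once. Since $\psi_0(\tau)=0$ for $\tau\ge0$, regrouping gives
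\begin{equation}\label{eq_master}
\tau R+\epsilon'\ge\sum_{k=1}^s\bigl[w_k+\psi_{k-1}(\tau-w_k)-\psi_{k-1}(\tau)\bigr]-\psi_s(\tau),\qquad\tau\ge0 .
\end{equation}

\subsubsection*{Proof of \eqref{eq_real}}
Take $s=J$ and integrate \eqref{eq_master} over $\tau\in[0,x]$. By \eqref{eq_psi},
\begin{equation*}
\int_0^x\bigl[\psi_{k-1}(\tau-w_k)-\psi_{k-1}(\tau)\bigr]d\tau
=\int_{-w_k}^0\psi_{k-1}-\int_{x-w_k}^x\psi_{k-1}\ge-\frac{w_k^2}2-w_kS_{k-1}.
\end{equation*}
Since $x\ge S_J$, we also have
\begin{equation*}
\int_0^x\psi_J\le\int_0^x\min\{\tau,S_J\}\,d\tau=\frac{x^2-(x-S_J)^2}2 .
\end{equation*}
Hence
\begin{equation*}
x^2R+2x\epsilon'\ge\sum_{k=1}^Jw_k(2x-2S_{k-1}-w_k)-x^2+(x-S_J)^2 .
\end{equation*}
Letting $F\to\infty$ and taking the infimum over achievable $R$ proves \eqref{eq_real}.

\subsubsection*{Proof of \eqref{eq_int}}
Take $w_1=w$ and $w_k=1$ for $k\ge2$, so that $S_k=Q_k+(w-1)q_1$ for $k\ge1$. Sum \eqref{eq_master} over $\tau=1,\dots,h$. The weights are integers, so \eqref{eq_psi} gives
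\begin{equation*}
\sum_{\tau=1}^h\bigl[\psi_{k-1}(\tau-w_k)-\psi_{k-1}(\tau)\bigr]
=\sum_{\tau=1-w_k}^0\psi_{k-1}(\tau)-\sum_{\tau=h-w_k+1}^h\psi_{k-1}(\tau)
\ge-\binom{w_k}2-w_kS_{k-1}.
\end{equation*}
Also $\psi_s(\tau)\le\tau-(\tau-S_s)^+$. Letting $F\to\infty$ as before, we obtain, for $s\le J$,
\begin{equation*}
\binom{h+1}2(R_C+1)\ge wh-\binom w2+\sum_{k=1}^{s-1}(h-S_k)+\sum_{i\ge0}(h-S_s-i)^+ .
\end{equation*}
For every integer $m\ge0$, the last sum is at least $\sum_{i=0}^m(h-S_s-i)$. The choice $m=0$ proves \eqref{eq_int} for $s\le J$. The choice $s=J$ and $m\ge1$ proves it with $J+m$ terms, because $Q_{J+i}=Q_J+i$ by our convention.

\subsection{Proof of Lemma \ref{lem_gamma}}

For fixed $t$, the quantity $(1-t/K)^K$ increases with $K\ge t$ and tends to $e^{-t}$. Thus $\gamma_K$ decreases with $K$, and $\gamma_K>\frac32(1-e^{-2})>1.296$.
\begin{itemize}
\item If $t\ge4$, then $g_t\le5/4<\gamma_K$.
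\item If $t=3$ and $K\le11$, then $g_3\le4/3<\gamma_{11}\le\gamma_K$, because $(9/11)^{11}<1/9$.
\item If $t=3$ and $K\ge12$, then $g_3\le\frac43\bigl(1-(3/4)^{12}\bigr)<1.292<\gamma_K$.
\item If $t=1$ and $K\ge6$, put $z=(1-1/K)^K\ge(5/6)^6>1/3$. Since $(1-2/K)^K\le z^2$,
\begin{equation*}
g_2-g_1\ge\frac32(1-z^2)-2(1-z)=\frac12(1-z)(3z-1)>0 .
\end{equation*}
\item If $t=1$ and $K=2,3,4,5$, then the pairs $(g_1,g_2)$ are, respectively,
\begin{equation*}
\left(\frac32,\frac32\right),\quad\left(\frac{38}{27},\frac{39}{27}\right),\quad\left(\frac{175}{128},\frac{180}{128}\right),\quad\left(\frac{4202}{3125},\frac{4323}{3125}\right).
\end{equation*}
\end{itemize}
In every case $g_t\le g_2=\gamma_K$.

\end{document}
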